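\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\sL}{\mathsf L}
\newcommand{\sT}{\mathsf T}
\newcommand{\sR}{\mathsf R}

\begin{document}

\title{The Cost of Point Masses in Sequential Quantile Auditing\\
against High-Dimensional Monotone Alternatives}
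\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential audit of a quantile forecast can attain the full conditional sign-information rate asymptotically, even when responses tie with the forecast. We determine how long an audit must wait when there are many covariates. Consider $d$ independent uniform covariates and iid alternatives whose strict-tail probabilities are monotone in each covariate, whose information is at least a fixed small constant, and whose tie probability is at most $\beta$. For large $d$, the logarithm of the minimax mean alarm time has exact order $\log d+(d\beta^2)^{1/3}$. Polynomially many observations therefore suffice if and only if $\beta=O(d^{-1/2}\log^{3/2}d)$, and a fixed tie probability forces $\exp\{\Theta(d^{1/3})\}$ observations. We also find the minimax growth rate of evidence beyond this time scale, up to constants in its prefactor and exponent. It reaches constant order only after $\exp\{\Theta(d^{1/2})\}$ observations. The lower bounds apply to every valid audit. One betting mixture, which does not know $\beta$ or the directions of monotonicity, attains both orders; we do not claim that it can be computed efficiently. For fixed $\beta>0$, context-tree audits miss the optimal exponent for every fixed rule of coordinate bisection.
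\end{abstract}

\noindent\textbf{MSC2020:}
Primary 62L10, 62G10; secondary 62C20, 68Q32.\\
\textbf{Keywords:}
Discrete outcomes; e-process; influence; minimax testing;
monotone regression; quantile forecast.

\section{Introduction}

A forecast is a valid conditional $\tau$-quantile when the response falls strictly below it with conditional probability at most $\tau$, and strictly above it with conditional probability at most $1-\tau$. Without ties, these two inequalities force equality. With ties, they leave room. If ties have probability $0.2$, a median forecast is valid whenever the lower-tail probability lies between $0.3$ and $0.5$. An auditor must then find a subpopulation in which the probability leaves that interval. A small correlation between residual signs and covariates is no longer enough.

\citet{ullah} audits these inequalities by mixing bets over the prunings of a covariate tree. Under iid alternatives with uniformly positive sign probabilities, the logarithm of the evidence grows at the conditional information rate $I$, which is the largest possible asymptotic rate. That paper also bounds the mean alarm time below by $\log(1/\alpha)/I$ in its finite-group experiment. It notes that fine partitions are expensive with many covariates and leaves optimal finite-sample alarm times open. Its data example suggests a natural class in which to study these questions. The fitted median number of doctor visits is zero for every subject, most responses tie with that forecast, and one would expect the chance of a visit to increase with risk factors such as illness.

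We ask how far any audit can improve on these results when the strict-tail probabilities are monotone in each of $d$ independent uniform covariates. Fix a small lower bound on $I$, and let $\beta$ bound the tie probability. Theorem~\ref{thm:alarm} shows that, for large $d$, the minimax mean alarm time $N_d(\beta)$ satisfies
\[
\log N_d(\beta)\asymp \log d+(d\beta^2)^{1/3},
\]
uniformly over $0\leq\beta\leq1$. Point masses thus turn a polynomial problem into a stretched-exponential one, although the asymptotic rate remains of constant order. Theorem~\ref{thm:rate} describes the evidence that can be guaranteed at larger sample sizes. Proposition~\ref{prop:tree} compares the optimum with the tree audit.

The exponent $1/3$ comes from balancing two costs. Reweighting the observations so that every covariate shifts upward by $\delta$ costs a factor of about $\exp(d\delta^2)$ in sample size. If the shift moves a mean tail probability by more than $\beta$, a violation is exposed. If it does not, monotonicity bounds the total influence of the tail probability by a multiple of $\beta/\delta$. The violation can then be located with about $\exp(\beta/\delta)$ observations. The two costs agree at $\delta=(\beta/d)^{1/3}$, and a random monotone alternative shows that no other strategy does better.

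\paragraph{Related work.}

\citet{antonov} give finite-time guarantees for quantile audits when a departure aligns with a supplied feature dictionary. No dictionary is supplied in our problem, and the lower bounds cover every choice of one. \citet{muller} select subgroups on which an isotonic regression function exceeds a threshold, with nearly minimax dependence on the sample size. We study how the time to detect any such subgroup depends on the dimension. Slack in a null hypothesis is known to make testing harder in other settings. \citet{juditsky} show that testing positivity of a smooth signal is essentially as hard as estimating it, and \citet{canonne} and \citet{kania} trace the transition between testing and estimation rates as a tolerance grows. For monotone alternatives in high dimension, the answer lies strictly between the two.

The closest mathematical results concern the learning of monotone functions. Learning to a fixed small error takes $\exp\{\widetilde\Theta(\sqrt d)\}$ observations \citep{bshouty,black}, so an audit based on estimating the tail probabilities has exponent $1/2$. With polynomially many observations, the best guaranteed advantage over guessing has order $d^{-1/2}\log d$ \citep{blum,odonnellwimmer}. Our hard alternatives are random monotone formulas of the kind introduced by \citet{talagrand} and used by \citet{blum}. We choose their width so that their average stays inside the quantile null except on an event of stretched-exponentially small probability.

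Our upper bound uses the Margulis--Russo relation between influence and the derivative of a mean, in the location-family form of \citet{keller}, together with the binary-digit encoding of \citet{bkkkl}. The dichotomy between a steep mean and a simple function goes back to \citet{friedgut}, and a version of it underlies \citet{odonnellwimmer}. We also need a covering bound for functions of bounded influence, which we prove in Appendix~\ref{app:cover}. It serves to remove a logarithmic factor from the exponent.

\paragraph{Contribution.}

The contribution is a pair of matching bounds for the alarm time, and another for the finite-sample evidence rate, as joint functions of dimension and tie probability. The power statements assume iid sampling, independent covariates with known marginals, and monotonicity. The constructed audit is valid under the conditional null without those assumptions. Constants depend on the quantile level, the error level, and the information threshold, and we do not optimize them.

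\section{The target and the monotone alternatives}

We use the sampling scheme of \citet{ullah} with a fixed forecast $q:[0,1]^d\to\mathbb R$. Let $\G_t$ contain the past and the current covariate $X_t$. Write $Z_t=\sL,\sT,\sR$ when $Y_t$ is below, equal to, or above $q(X_t)$, respectively. With $\tau_{\sL}=\tau$ and $\tau_{\sR}=1-\tau$, the null is
\begin{equation}\label{eq:null}
\Pp(Z_t=z\mid\G_t)\leq\tau_z
\quad\text{a.s., for }z\in\{\sL,\sR\}\text{ and all }t.
\end{equation}
An alarm time $T\geq1$ has level $\alpha$ if $\Pp(T<\infty)\leq\alpha$ under every law satisfying \eqref{eq:null}. A statistic $E_n\geq0$ of the first $n$ observations is valid if its expectation is at most one under every such law. Both may use the full responses and independent randomization.

For an iid law $Q$, let $p_z(x)$ be the conditional sign probabilities and let $u_z(x)=p_z(x)-\tau_z$ be the excess in tail $z$. Thus $u_{\sL}+u_{\sR}=-p_{\sT}$. Writing $\kl$ for binary divergence, the conditional information is
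\[
I(Q)=\sum_{z\in\{\sL,\sR\}}
\E\bigl[\kl\{p_z(X)\Vert\tau_z\}\ind\{u_z(X)>0\}\bigr].
\]

Fix $\tau,\alpha\in(0,1)$, put $\sigma=\min(\tau,1-\tau)$, and fix $0<\iota\leq\sigma^2/8$. For $0\leq\beta\leq1$, let $\M_d(\beta)$ contain the iid laws with the following properties:
\begin{enumerate}
\item[(i)] $X$ is uniform on $[0,1]^d$;
\item[(ii)] each of $p_{\sL}$ and $p_{\sR}$ becomes coordinatewise nondecreasing after some coordinates $x_i$ are replaced by $1-x_i$;
\item[(iii)] $Q(Z=\sT)\leq\beta$ and $I(Q)\geq\iota$.
\end{enumerate}
The reflections in (ii) are unknown. A randomized probability integral transform reduces independent covariates with known marginals to (i), so our upper bounds also cover those designs. The quantities of interest are
\[
N_d(\beta)=\inf_T\sup_{Q\in\M_d(\beta)}\E_QT,
\qquad
R_{n,d}(\beta)=\sup_{E_n}\inf_{Q\in\M_d(\beta)}\frac1n\E_Q\log E_n,
\]
where $T$ has level $\alpha$ and $E_n$ is valid. The answers involve
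\[
\Psi=\log d+(d\beta^2)^{1/3},
\qquad
\theta_n=\min\left\{1,\frac{\log^2(nd)}{d}\right\}.
\]
Throughout, $c$ and $C$ denote positive constants that depend at most on $(\tau,\iota,\alpha)$ and may change between occurrences. We assume that $d$ exceeds such a constant.

\section{Monotone errors that resemble a valid forecast}

Put $\beta_0=\min(\beta,\sigma/2)$, so that $\beta_0\geq\sigma\beta/2$. For a function $v$ with $|v|\leq\sigma/2$, let $Q_v$ have uniform covariates, residuals $Y-q(X)\in\{-1,0,1\}$, and sign probabilities
\begin{equation}\label{eq:family}
\left(\tau-\frac{\beta_0}{2}-v(x),\ \beta_0,\
1-\tau-\frac{\beta_0}{2}+v(x)\right).
\end{equation}
Both tails have probability at least $\sigma/4$. The forecast is valid at $x$ exactly when $|v(x)|\leq\beta_0/2$. Bounding relative entropy by the chi-squared divergence gives
\begin{equation}\label{eq:chi}
\KL(Q_v\Vert Q_{v'})\leq\frac8\sigma\,\E\{v(X)-v'(X)\}^2.
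\end{equation}
If $v$ takes only the values $\pm\sigma/2$, one tail exceeds its bound by at least $\sigma/4$ at every $x$. Pinsker's inequality then gives $I(Q_v)\geq\sigma^2/8$. Hence $Q_v\in\M_d(\beta)$ for every nondecreasing $v$ of this kind. We write $\xi_i=1$ when $x_i\geq1/2$ and $\xi_i=-1$ otherwise.

\begin{proposition}[A mixture close to the null]\label{prop:hide}
For each $n\geq1$ there are an iid null law $P$ and a finite mixture $\overline Q_n$ of laws $Q^n$, with $Q\in\M_d(\beta)$, such that
\begin{equation}\label{eq:hide}
\KL(\overline Q_n\Vert P^n)
\leq Cn\theta_n e^{-c\beta^2/\theta_n}+\frac{C}{(nd)^2}.
\end{equation}
The law $P$ and all the components $Q$ have the form \eqref{eq:family} with nondecreasing $v$.
\end{proposition}

\begin{proof}
If $\theta_n\geq168^{-2}$, take $P=Q_0$ and the single alternative $v\equiv\sigma/2$, and apply \eqref{eq:chi}. Otherwise put $k=\lceil20\log(nd)\rceil$. Then $k\leq21\log(nd)\leq d/8$.

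Give each tuple $(i_1,\ldots,i_k)\in\{1,\ldots,d\}^k$ an independent Poisson count with mean $(2/d)^k\log2$. Say that $x$ satisfies the tuple if $\xi_{i_1}=\cdots=\xi_{i_k}=1$. Let $f(x)=1$ if $x$ satisfies a tuple with a positive count, and let $f(x)=0$ otherwise. Every realization of $f$ is nondecreasing. Take $v=\sigma(f-1/2)$, and let $\overline Q_n$ be the resulting mixture.

With $S=d^{-1}\sum_i\xi_i$, the prior mean of $f$ is
\[
\bar f(x)=1-2^{-(1+S)^k}.
\]
As a function of $S$, this equals $1/2$ at zero and has derivative between $0$ and $k$. Therefore $\bar v=\sigma(\bar f-1/2)$ satisfies $|\bar v|\leq k|S|/2$. Let $P$ correspond to $\bar v$ clipped to $[-\beta_0/2,\beta_0/2]$. Hoeffding's inequality gives, for $r\geq0$,
\[
\E(|S|-r)_+^2
\leq\int_0^\infty4y\,e^{-d(r+y)^2/2}\,dy
\leq\frac4d\,e^{-dr^2/2}.
\]
Taking $r=\beta_0/k$ and using \eqref{eq:chi}, we obtain
\begin{equation}\label{eq:marginal}
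\KL(Q_{\bar v}\Vert P)
\leq\frac{8k^2}{\sigma d}\exp\left(-\frac{d\beta_0^2}{2k^2}\right)
\leq C\theta_ne^{-c\beta^2/\theta_n}.
\end{equation}

We next show that the observations are almost independent under the mixture. Condition on the covariates, and let $A_t$ be the set of tuples satisfied by $X_t$. Construct a label $f'_t$ using the original counts on $A_t\setminus\bigcup_{t'<t}A_{t'}$ and fresh independent counts on the rest of $A_t$. These labels are independent with means $\bar f(X_t)$. They all agree with the labels $f(X_t)$ unless an original or fresh count on an overlap is positive.

A uniformly random tuple is satisfied by both of two independent covariates with probability at most $(1/4+k/d)^k$. Indeed, each successive index repeats an earlier one with probability at most $k/d$, and a new index succeeds with probability $1/4$. The total Poisson mean is $2^k\log2$. Averaging over the covariates therefore gives
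\begin{equation}\label{eq:couple}
\Pp\{f'_t\neq f(X_t)\text{ for some }t\leq n\}
\leq2\binom n2\,2^k(3/8)^k
\leq n^2(3/4)^k.
\end{equation}
This bounds the total variation distance between $\overline Q_n$ and $Q_{\bar v}^n$. Their likelihood ratio is at most $B=(4/\sigma)^n$. Since $y\log y\leq(1+\log B)(y-1)_+$ on $[0,B]$ and $(3/4)^k\leq(nd)^{-5}$,
\[
\KL(\overline Q_n\Vert Q_{\bar v}^n)\leq Cn^3(nd)^{-5}\leq C(nd)^{-2}.
\]
Every one-observation marginal of $\overline Q_n$ equals $Q_{\bar v}$, so
\[
\KL(\overline Q_n\Vert P^n)
=\KL(\overline Q_n\Vert Q_{\bar v}^n)+n\KL(Q_{\bar v}\Vert P).
\]
Together with \eqref{eq:marginal}, this proves the claim.
\end{proof}

Under each of these alternatives, the forecast is wrong by a fixed margin at every covariate value. The difficulty is to learn the direction of the error. The residuals contain nothing beyond their signs, and the directions of monotonicity are known. When $\beta>0$, the alternatives also satisfy the positivity assumption of \citet[Theorem~8]{ullah}.

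\section{Reweighting and influence}

For $f:\{0,1\}^m\to[0,1]$, let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Under the uniform law, define
\[
D_if(x)=\frac{f(x)-f(x^{\oplus i})}{2},\qquad
\Inf_i(f)=\E|D_if|,\qquad
\Inf(f)=\sum_i\Inf_i(f).
\]
An unmarked norm is the $L^2$ norm.

\begin{proposition}[Covering functions of bounded influence]\label{prop:cover}
Let $m\geq1$, $K\geq1$, and $0<\varepsilon<1$. There is a finite set $\mathcal H$ of $[0,1]$-valued functions on $\{0,1\}^m$, with
\[
\log|\mathcal H|\leq\exp(CK/\varepsilon^4)\log(2m),
\]
such that every $[0,1]$-valued $f$ with $\Inf(f)\leq K$ satisfies $\min_{h\in\mathcal H}\|f-h\|\leq\varepsilon$. The constant is absolute.
\end{proposition}

Appendix~\ref{app:cover} gives the proof. To use the proposition with continuous covariates, we need a shift whose effect on a mean controls the influence of all the binary digits. Define the distribution function and density
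\[
G(z)=\frac{1}{1+e^{-\sinh z}},\qquad g(z)=G(z)\{1-G(z)\}\cosh z.
\]
Let $\psi_s(v)=G\{G^{-1}(v)+s\}$, applied coordinatewise. For uniform $V$, the vector $\psi_s(V)$ has density
\[
w_s(x)=\prod_{i=1}^d\frac{g\{G^{-1}(x_i)-s\}}{g\{G^{-1}(x_i)\}}.
\]

\begin{lemma}[Cost and effect of a shift]\label{lem:shift}
Let $u:[0,1]^d\to[-1,1]$ be nondecreasing, and put $\mu(s)=\E u\{\psi_s(V)\}$. For $0\leq s\leq1/2$,
\[
\E w_s(V)^2\leq e^{Cds^2},\qquad |\mu''(s)|\leq Cd^2.
\]
For an integer $p\geq1$, put $m_p=2p+\lceil\log_2d\rceil$. There is a $[0,1]$-valued function $f$ of the first $m_p$ binary digits of each coordinate such that
\[
\|f-(u\circ\psi_s)_+\|\leq2^{-p},\qquad \Inf(f)\leq C\mu'(s).
\]
The constants are absolute.
\end{lemma}

\begin{proof}
We have $g(z)\geq e^{-|\sinh z|}/4$, while $|g'(z)|$ and $|g''(z)|$ are at most $C\cosh^3(z)e^{-|\sinh z|}$. Hence
\[
\int\frac{g(z-s)^2}{g(z)}\,dz-1
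=\int\frac{\{g(z-s)-g(z)\}^2}{g(z)}\,dz
\leq s^2\int\frac{\sup_{|r|\leq1/2}g'(z-r)^2}{g(z)}\,dz.
\]
The last integral is finite because $2e^{-1/2}>1$. Taking the product over coordinates proves the first bound. Differentiating $\mu(s)=\int u\{G(z)\}\prod_ig(z_i-s)\,dz$ twice gives $|\mu''|\leq d\|g''\|_1+d^2\|g'\|_1^2$.

Put $\phi=u\circ\psi_s$. Let $d\phi_i$ be the Stieltjes measure of its section in coordinate $i$, with the other coordinates fixed. One differentiation and an integration by parts give
\begin{equation}\label{eq:russo}
\mu'(s)=\sum_i\E\int_{(0,1)}g\{G^{-1}(v)\}\,d\phi_i(v),
\qquad
g\{G^{-1}(v)\}=v(1-v)\sqrt{1+\log^2\frac{v}{1-v}}.
\end{equation}
Flipping digit $l$ moves a coordinate by $2^{-l}$ and preserves its law. With $r=\min(v,1-v)$, the flip crosses $v$ with probability at most $2\min(r,2^{-l})$. Also,
\[
\sum_{l\geq1}\min(r,2^{-l})\leq r\{2+\log_2(1/r)\}\leq Cg\{G^{-1}(v)\}.
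\]
By \eqref{eq:russo}, the influences of all digits on $\phi$ sum to at most $C\mu'(s)$. Let $f$ be the conditional expectation of $\phi_+$ given the retained digits. Neither taking the positive part nor averaging increases an influence, so $\Inf(f)\leq C\mu'(s)$.

Finally, resample one coordinate within its dyadic interval of length $2^{-m_p}$. The expected absolute change in $\phi_+$ is at most $2^{-m_p}$, because the oscillations of a monotone section over these intervals sum to at most one. The Efron--Stein inequality, applied conditionally on the retained digits, gives $\|f-\phi_+\|^2\leq d2^{-m_p}\leq2^{-2p}$.
\end{proof}

\section{Sequential construction}

For positive integers $K$ and $p$, let $\mathcal H_{K,p}$ be the cover from Proposition~\ref{prop:cover} with $\varepsilon=2^{-p}$ and $m=dm_p$, enlarged by the constant function one. Regard its members as functions on $[0,1]^d$ through the binary digits. A bet consists of the following choices:
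\begin{itemize}
\item a tail $z\in\{\sL,\sR\}$, a reflection $\varrho$ of some coordinates, and a shift $s\in d^{-2}\mathbb Z\cap[0,1/2]$, each with uniform prior weight;
\item positive integers $j,K,p$, with weight $2^{-j-K-p}$;
\item a function $h\in\mathcal H_{K,p}$, with uniform weight.
\end{itemize}
Write $\pi$ for the product of these weights. The stake of the bet is
\[
\kappa(x)=h\{\psi_s^{-1}(\varrho x)\}\min\{2^{-j}w_s(\varrho x),1/2\},
\]
with value zero on the boundary of the cube. The audit is
\begin{equation}\label{eq:audit}
A_n=\sum_{\text{bets}}\pi\prod_{t=1}^n
\bigl[1+\kappa(X_t)(\ind\{Z_t=z\}-\tau_z)\bigr].
\end{equation}
It depends only on $d$ and $\tau$. The drift of a bet is the expected logarithm of one of its factors.

\begin{theorem}[Validity and a profitable bet]\label{thm:bet}
Under \eqref{eq:null}, $A_n$ is a nonnegative supermartingale starting at one. Let $\ell\geq1$ and $\theta=\min(1,\ell^2/d)$. For every $Q\in\M_d(\beta)$, some bet satisfies
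\begin{equation}\label{eq:goodbet}
\text{drift}\ \geq c\,\theta e^{-C\beta^2/\theta},
\qquad
\log(1/\pi)\leq de^{C\ell}.
\end{equation}
\end{theorem}

\begin{proof}
The stakes lie in $[0,1/2]$ and are known before the response. Every factor is therefore positive and has conditional null expectation at most one. This proves validity.

For \eqref{eq:goodbet}, we may assume $\ell\leq\sqrt d$. Since $\kl(y\Vert\tau_z)\leq(y-\tau_z)^2/\{\tau(1-\tau)\}$, one of the two excess functions, say $u$, satisfies
\[
\|u_+\|^2\geq\gamma:=\iota\tau(1-\tau)/2.
\]
Reflect the coordinates so that $u$ is nondecreasing, and define $\mu$ as in Lemma~\ref{lem:shift}. Put $\zeta=\sqrt\theta=\ell/\sqrt d$. Let $\delta$ be the largest grid shift not exceeding $(\beta+2\zeta)/(6\ell)$. That number lies between $1/(3\sqrt d)$ and $1/2$, so
\begin{equation}\label{eq:delta}
\delta\geq\frac{\beta+2\zeta}{12\ell},
\qquad
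d\delta^2\leq1+\frac{\beta^2}{\theta}.
\end{equation}

We claim that there are a tail $z$, a grid shift $s\leq\delta$, and $h\in\mathcal H_{K,p}$, with $K\leq C\ell$ and $p\leq C$, such that
\begin{equation}\label{eq:edge}
\E\bigl[h(V)\,u_z\{\psi_s(V)\}\bigr]\geq\epsilon:=\gamma\zeta/2.
\end{equation}
If $\mu(0)<-\beta-\zeta$, the opposite excess has mean greater than $\zeta$, because $u_{\sL}+u_{\sR}=-p_{\sT}$. Take that tail with $s=0$ and $h=1$. If $\mu(\delta)>\zeta$, take the tail of $u$ with $s=\delta$ and $h=1$.

In the remaining case, $\mu(\delta)-\mu(0)\leq\beta+2\zeta$. By \eqref{eq:delta}, $\mu'\leq12\ell$ somewhere in $[0,\delta]$. The bound on $\mu''$ gives a grid shift $s\leq\delta$ with $\mu'(s)\leq C\ell$. Put $\phi=u\circ\psi_s$. Monotonicity gives $\phi\geq u$, so $\|\phi_+\|^2\geq\gamma$. Choose the least $p$ with $2^{-p}\leq\gamma/4$. Lemma~\ref{lem:shift} and the definition of the cover provide $K\leq C\ell$ and $h\in\mathcal H_{K,p}$ with $\|h-\phi_+\|\leq\gamma/2$. Then $\E(h\phi)\geq\|\phi_+\|^2-\gamma/2\geq\gamma/2$, which proves \eqref{eq:edge}.

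It remains to choose the size of the stake. Let $W=\E w_s(X)^2$, and take $\lambda=2^{-j}$ in $(\epsilon/(6W),\epsilon/(3W)]$. Since $(y-1/2)_+\leq y^2/2$, a change of variables in \eqref{eq:edge} gives
\[
\E(\kappa u_z)\geq\lambda\epsilon-\lambda^2W/2,
\qquad \E\kappa^2\leq\lambda^2W.
\]
Using $\log(1+y)\geq y-y^2$ for $|y|\leq1/2$, the drift is at least
\[
\lambda\epsilon-\tfrac32\lambda^2W\geq\frac{\epsilon^2}{12W}.
\]
Lemma~\ref{lem:shift} and \eqref{eq:delta} give $W\leq\exp\{C(1+\beta^2/\theta)\}$, proving the drift bound. We also have $j\leq Cd$, so $\log(1/\pi)\leq Cd+\log|\mathcal H_{K,p}|\leq de^{C\ell}$.
\end{proof}

The parameter $\ell$ appears only in the analysis. A larger value selects a bet with better drift and smaller prior weight, and the mixture contains all these choices.

\section{Minimax alarm time and evidence growth}

\begin{theorem}[Minimax alarm time]\label{thm:alarm}
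Fix $\tau,\alpha\in(0,1)$ and $0<\iota\leq\sigma^2/8$. For all sufficiently large $d$ and all $\beta\in[0,1]$,
\[
c\{\log d+(d\beta^2)^{1/3}\}
\leq\log N_d(\beta)
\leq C\{\log d+(d\beta^2)^{1/3}\}.
\]
More explicitly, $T_A=\inf\{n:A_n\geq1/\alpha\}$ has level $\alpha$ and satisfies
\[
\sup_{Q\in\M_d(\beta)}\E_QT_A\leq Cd^2\exp\{C(d\beta^2)^{1/3}\}.
\]
The lower bound holds even if level $\alpha$ is required only under the iid null laws \eqref{eq:family} with nondecreasing $v$.
\end{theorem}

\begin{proof}
Ville's inequality gives the level of $T_A$. Apply Theorem~\ref{thm:bet} with $\ell=1+(d\beta^2)^{1/3}$. Then $\theta\geq1/d$ and $\beta^2/\theta\leq\ell$, so the selected bet has drift at least $cd^{-1}e^{-C\ell}$. Its log capital is a random walk with increments bounded by one in absolute value. The audit has alarmed by the time this walk reaches $\log\{1/(\alpha\pi)\}$. Wald's identity gives
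\[
\E_QT_A\leq\frac{\log(1/\alpha)+de^{C\ell}+1}{cd^{-1}e^{-C\ell}},
\]
which proves the upper bounds.

Conversely, suppose that $T$ has level $\alpha$ and $\E_QT\leq N$ throughout $\M_d(\beta)$. Put $n=\lceil2N/(1-\alpha)\rceil$, and take the laws in Proposition~\ref{prop:hide}. Markov's inequality gives $\overline Q_n(T\leq n)\geq(1+\alpha)/2$, whereas $P^n(T\leq n)\leq\alpha$. By Pinsker's inequality, the divergence in \eqref{eq:hide} is at least $(1-\alpha)^2/2$. For large $d$, this implies
\begin{equation}\label{eq:necessary}
n\theta_ne^{-c\beta^2/\theta_n}\geq c'
\end{equation}
for a constant $c'>0$. In particular, $n\log^2(nd)\geq c'd$, which forces $n\geq\sqrt d$ for large $d$. Therefore $\theta_n\leq9\log^2(n)/d$. Taking logarithms in \eqref{eq:necessary} now gives
\[
\frac{cd\beta^2}{9\log^2n}\leq\log n+\log(1/c')\leq2\log n.
\]
Thus $\log n\geq c\Psi$. Finally, $\log N\geq\tfrac12\log n$ for large $d$.
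\end{proof}

In particular, $N_d(\beta)$ is bounded by a power of $d$ exactly when $\beta=O(d^{-1/2}\log^{3/2}d)$. Ties can thus rule out a polynomial sample size even when their probability tends to zero. For fixed $\beta>0$, the bound $\log(1/\alpha)/I$ understates the minimax alarm time by a factor $\exp\{\Theta(d^{1/3})\}$.

\begin{theorem}[Finite-sample evidence rate]\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:alarm}, there is a constant $C_0$ such that, whenever $\log n\geq C_0\Psi$,
\begin{equation}\label{eq:rate}
c\,\theta_ne^{-C\beta^2/\theta_n}
\leq R_{n,d}(\beta)
\leq C\theta_ne^{-c\beta^2/\theta_n}.
\end{equation}
The audit $A_n$ attains the lower bound simultaneously for all such $n$ and $\beta$. Moreover, $R_{n,d}(\beta)\leq C\theta_n$ for every $n\geq1$.
\end{theorem}

\begin{proof}
For a valid $E_n$ and the laws in Proposition~\ref{prop:hide}, Jensen's inequality gives
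\[
\E_{\overline Q_n}\log E_n-\KL(\overline Q_n\Vert P^n)
\leq\log\E_{P^n}E_n\leq0.
\]
Some component of the mixture has expected log evidence no larger than the mixture average. Hence
\begin{equation}\label{eq:alln}
R_{n,d}(\beta)\leq C\theta_ne^{-c\beta^2/\theta_n}+Cn^{-3}d^{-2}.
\end{equation}
Since $\theta_n\geq1/d$, this proves the last assertion.

If $\log n\geq C_0\Psi$, then $\theta_n\geq n^{-1/C_0}$ and $\beta^2/\theta_n\leq1+C_0^{-3}\log n$. Once the constants in \eqref{eq:rate} are fixed, a sufficiently large $C_0$ makes both of its outer expressions at least $n^{-1/4}$. This absorbs the last term of \eqref{eq:alln}. We may also arrange that $d\leq n^{1/4}$.

For the lower bound, apply Theorem~\ref{thm:bet} with $\ell=c_1\log(nd)$. Choose $c_1\leq1$ small enough that $e^{C\ell}\leq(nd)^{1/8}$ in \eqref{eq:goodbet}, and then take $C_0$ large enough that $\ell\geq1$. The corresponding $\theta$ is at least $c_1^2\theta_n$. The selected bet has drift $\Delta\geq c\theta_ne^{-C\beta^2/\theta_n}\geq n^{-1/4}$ and satisfies $\log(1/\pi)\leq\sqrt n$. Keeping only its term in \eqref{eq:audit} gives $\E_Q\log A_n\geq n\Delta-\sqrt n\geq n\Delta/2$.
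\end{proof}

In the range of \eqref{eq:rate}, the guaranteed rate without ties has order $\min\{1,\log^2(n)/d\}$. For polynomial $n$, this is the square of the weak-learning advantage in \citet{odonnellwimmer}. Ties introduce the exponential factor. For every $\beta$, the rate is $o(1)$ when $\log n=o(\sqrt d)$ and is bounded below when $\log n\geq\sqrt d$. An optimal audit therefore alarms long before it can guarantee any fixed fraction of the asymptotic information rate.

\begin{corollary}[A zero forecast]\label{cor:zero}
Let $q\equiv0$ and $\iota\leq\sigma^2/64$. Restrict $\M_d(1)$ to binary responses $Y\in\{0,1\}$ for which $\Pp(Y=1\mid X=x)$ is nondecreasing. For large $d$, the minimax mean alarm time over this subclass is $\exp\{\Theta(d^{1/3})\}$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:alarm}. For the lower bound, define $N$ and $n$ as in its proof, now for the subclass. There is nothing to prove if $\theta_n\geq168^{-2}$. Otherwise use the random function $f$ of Proposition~\ref{prop:hide} with $\beta=1$, and replace each response by $\ind\{Z=\sR\}$. The null law remains null. Each alternative becomes a monotone binary law with information at least $(\sigma^2/8)\int f$.

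The prior mean of $\int f$ is at least $1/4$, since $\bar f\geq1/2$ when $S\geq0$. The coupling \eqref{eq:couple}, applied to two observations, bounds its variance by $4(3/4)^k=o(1)$. Thus the alternative belongs to the subclass with prior probability $1-o(1)$. It follows that $\overline Q_n(T\leq n)\geq(1+\alpha)/2-o(1)$, and \eqref{eq:necessary} holds as before.
\end{proof}

The null in Corollary~\ref{cor:zero} says that a regression function nowhere exceeds $1-\tau$. The corollary therefore also gives the order of the log sample size needed to detect an isotonic high-risk subgroup under this design.

\section{A limit for context-tree audits}

We recall the audit of \citet{ullah}. Each cell $\nu$ of a fixed binary tree has a local capital $U_\nu$. This is the same function of the observed signs in every cell, and it equals one in an empty cell. In the depth-$D$ audit, $W_\nu=U_\nu$ at depth $D$, and
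\[
W_\nu=\tfrac12U_\nu+\tfrac12W_{\nu0}W_{\nu1}
\]
at smaller depths. Theorem~7 of that paper states that the root value $W_n^{(D)}$ is a nonnegative supermartingale starting at one under the conditional null. Let $T_V$ be the first time that $V_n=\sum_{D\geq0}2^{-D-1}W_n^{(D)}$ reaches $1/\alpha$.

The original construction bisects the coordinates cyclically. We also allow any fixed bisection tree, in which the coordinate to be halved may vary from node to node.

\begin{proposition}[Delay of the tree audit]\label{prop:tree}
For the cyclic tree, there is $Q\in\M_d(\beta)$ such that
\[
Q(T_V\leq n)\leq\alpha+n^22^{-d}\quad\text{for all }n.
\]
There is also a single $Q\in\M_d(\beta)$ such that every bisection tree satisfies
\[
Q(T_V\leq n)\leq\alpha+n^22^{1-\beta_0\sqrt d}\quad\text{for all }n.
\]
\end{proposition}

\begin{proof}
Suppose that the average of $v$ in every depth-$D$ cell lies in $[-\beta_0/2,\beta_0/2]$. Under $Q_v$, the pairs consisting of a depth-$D$ cell label and a sign then satisfy the null. Hence
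\[
\widetilde V_t=\sum_{D'\geq0}2^{-D'-1}W_t^{(\min(D,D'))},
\]
which uses only these pairs, reaches $1/\alpha$ with probability at most $\alpha$. By induction on the recursion, $W_\nu=U_\nu$ in any cell containing at most one observation. Thus $V_t=\widetilde V_t$ for all $t\leq n$ unless two of the covariates share a depth-$D$ cell. Each such cell has probability $2^{-D}$, so
\[
Q_v(T_V\leq n)\leq\alpha+n^22^{-D-1}.
\]

For the cyclic tree, take $v=\sigma\xi_d/2$ and $D=d-1$. For a general tree, let $d'$ be the largest odd integer not exceeding $d$, and take $v=(\sigma/2)\operatorname{sign}(\sum_{i\leq d'}\xi_i)$. The claim is trivial if $\beta_0\sqrt d<1$. Otherwise put $D=\lfloor\beta_0\sqrt d\rfloor-1$. A depth-$D$ cell fixes at most $D$ of the signs $\xi_i$. The sum $S'$ of the others has at least $d/4$ terms, so each of its values has probability at most $2/\sqrt d$. At most $D+1$ of these values lie in $[-D,D]$. By symmetry, the absolute cell average of $v$ is at most
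\[
\frac\sigma2\,\Pp(|S'|\leq D)\leq\frac{\sigma(D+1)}{\sqrt d}\leq\frac{\beta_0}{2}.
\qedhere
\]
\end{proof}

For fixed $\beta>0$, even a bisection tree chosen with knowledge of the alternative needs $\exp\{\Omega(\sqrt d)\}$ observations in the worst case. Choosing the split coordinates from training data cannot recover the exponent $1/3$.

\section{Discussion}

The asymptotic information rate does not reveal the finite-sample cost of point masses. Ties allow averages of incorrect sign probabilities to remain inside the null. For monotone alternatives, reweighting can move those averages out of the null, and its cost can be balanced against the cost of learning. The resulting alarm time cannot be improved beyond a constant factor in its logarithm. The same order applies whether validity is required under the full conditional null or only under monotone iid laws.

Several questions remain. We have not determined the constant multiplying $(d\beta^2)^{1/3}$, or the dependence on an information threshold that tends to zero. The upper bound uses known, independent covariate marginals, so it gives no power guarantee for a general dependent design. Finally, the mixture ranges over very large covers. We do not know whether the optimal alarm time can be attained with computation polynomial in the sample size.

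\appendix

\section{Proof of the covering bound}\label{app:cover}

For Boolean functions and fixed accuracy, \citet{kelman} obtain Fourier concentration on $\exp\{O(K\log K)\}$ coefficients, and \citet{lovett} approximate width-$K$ disjunctive normal forms with $\exp\{O(K)\}$ terms. We need the exponent $O(K)$ for real-valued functions of bounded influence. The proof below combines the junta argument of \citet{friedgut} with the conditioning method of \citet{montanari} and \citet{raghavendra}. We do not optimize the dependence on accuracy. All constants in this appendix are absolute.

A \emph{codebook of size $t$} is a set of at most $e^t$ functions from a discrete cube to $[0,1]$, each depending on at most $t$ coordinates. Let $F$ be a random $[0,1]$-valued function on the cube with finitely many possible realizations. The error of a codebook $\mathcal H$ is $\E\min_{h\in\mathcal H}\|F-h\|^2$. Write $e_j(F)$ for the least error at size $2^j$, which is attained by compactness, and put
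\[
\Gamma(F)=\sum_{j\geq0}e_j(F).
\]
The errors are nonincreasing, at most one, and eventually zero.

\begin{lemma}[Polynomial overhead]\label{lem:overhead}
Let $a\geq1$ and $b\geq2$. Suppose that for every $j\geq0$ there is a codebook of size $2^j(j+b)^a$, and that the errors of these codebooks sum to at most $X$. Then
\[
\Gamma(F)\leq X+1+a\log_2(X+b).
\]
\end{lemma}

\begin{proof}
Put $\varphi(j)=j+\lceil a\log_2(j+b)\rceil$. Let $J$ be a nonnegative integer variable with $\Pp(J>j)=e_{\varphi(j)}(F)$. Then $\E J\leq X$. Monotonicity of the errors gives
\[
\Gamma(F)\leq\varphi(0)+\sum_{j\geq0}\{\varphi(j+1)-\varphi(j)\}e_{\varphi(j)}(F)=\E\varphi(J).
\]
Apply Jensen's inequality.
\end{proof}

\begin{lemma}[Splitting the coordinates]\label{lem:split}
Divide the coordinates into two blocks $x$ and $y$. Take $x$ and $y$ uniform, with $F,x,y$ independent. Let $F_1=F(\cdot,y)$, $F_2=F(x,\cdot)$, and $X=\Gamma(F_1)+\Gamma(F_2)$. Then
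\[
\Gamma(F)\leq X+9+10\log_2(X+10).
\]
\end{lemma}

\begin{proof}
Fix optimal codebooks of size $2^j$ for $F_1$ and $F_2$. Let $r_j=r_j(F,y)$ and $s_j=s_j(F,x)$ be the respective nearest codewords. Put $z=F(x,y)$, $a_j=r_j(x)$, and $b_j=s_j(y)$. Then
\[
\sum_j\{\E(z-a_j)^2+\E(z-b_j)^2\}=X.
\]

A \emph{record of size $t$} consists of a function $M=M(F)$ taking at most $e^t$ values, together with coordinate sets $U$ and $V$ in the two blocks. These sets are determined by $M$ and satisfy $|U|+|V|\leq t$. Let $\mathcal A$ be the sigma field generated by $(M,x_U,y_V)$. The functions $\E(z\mid\mathcal A)$, one for each value of $M$, form a codebook of size $t$ with error at most $\E\Var(z\mid\mathcal A)$.

We refine records in two ways. A \emph{row step} at a deterministic pair $(j,y_0)$ appends $r_j(F,y_0)$ to $M$ and adds the relevant coordinates of that codeword to $U$. A \emph{column step} at $(j,x_0)$ does the same with $s_j(F,x_0)$ and $V$. Either step increases the size by at most $2^j$.

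Fix $j,j'$, and abbreviate $r=r_j$, $s=s_{j'}$, $a=a_j$, and $b=b_{j'}$. Given $M$, the variables $F,x_U,x_{U^c},y_V,y_{V^c}$ are independent. The operations of averaging out $x_{U^c}$, $y_{V^c}$, and $F$ are therefore commuting orthogonal projections, with product $\E(\cdot\mid\mathcal A)$. Write $\bar a=\E(a\mid F,x_U,y)$ and $\bar b=\E(b\mid F,x,y_V)$. Telescoping gives
\begin{align}\label{eq:three}
\E\Cov(a,b\mid\mathcal A)
={}&\E\Cov(a,b\mid F,x_U,y)+\E\Cov(\bar a,b\mid F,x,y_V)\notag\\
&+\E\Cov(\bar a,\bar b\mid M,x,y).
\end{align}
By Pinsker's and Jensen's inequalities, if the mean conditional covariance of two $[0,1]$-valued variables exceeds $\eta$ in absolute value, their conditional mutual information is at least $2\eta^2$. We apply this to each term of \eqref{eq:three}, writing $H$ for Shannon entropy.

In the first term, conditionally, $a$ is a function of the coordinates of $x$ relevant to $r$, and $b$ is a function of $s$. The conditional mutual information between those coordinates and $s$ is the average, over $y_0$, of the decrease in $H(s\mid F,x_U)$ caused by the row step at $(j,y_0)$. Hence, if this term exceeds $\eta$ in absolute value, some row step decreases $H(s\mid F,x_U)$ by at least $2\eta^2$.

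In the second term, conditionally, $\bar a$ is a function of $r$, and $b$ is a function of the coordinates of $y$ relevant to $s$. The same argument gives a column step at level $j'$ that decreases $H(r\mid F,y_V)$ by at least $2\eta^2$. In the third term, conditionally, $\bar a$ is a function of $r$ and $\bar b$ is a function of $s$. This gives a row step at level $j$ that decreases $H(s\mid M,x)$ by at least $2\eta^2$.

The three entropies are at most $2^{j'}$, $2^j$, and $2^{j'}$, respectively, and no step increases any of them. At a fixed threshold $\eta$, all the steps taken for the pair $(j,j')$ therefore add at most $3\cdot2^{j+j'}/(2\eta^2)$ to the size.

Start with the trivial record and proceed through stages $J=0,1,\ldots$. At stage $J$, take such steps until all three terms are at most $\eta_J=(J+2)^{-3}$ in absolute value for every pair with $j+j'\leq J$. This stage adds at most $3\cdot2^J(J+2)^7$ to the size, so the resulting record has size at most $2^J(J+2)^{10}$. The associated sigma fields $\mathcal A_J$ increase and satisfy
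\[
|\E\Cov(a_j,b_{j'}\mid\mathcal A_J)|\leq3\eta_J
\qquad(j+j'\leq J).
\]
Since $a_j=b_j=z$ for large $j$, we have $\E\Var(z\mid\mathcal A_J)\to0$.

Let $\Delta_J=\E(\cdot\mid\mathcal A_{J+1})-\E(\cdot\mid\mathcal A_J)$. For $0\leq j\leq J$, the inner product $\langle\Delta_Ja_j,\Delta_Jb_{J-j}\rangle$ is the difference of two mean conditional covariances, so it is at most $6\eta_J$. The identity
\[
\|w-u\|^2+\|w-v\|^2=\|w\|^2+\|w-u-v\|^2-2\langle u,v\rangle
\]
then gives
\[
\|\Delta_Jz\|^2\leq\|\Delta_J(z-a_j)\|^2+\|\Delta_J(z-b_{J-j})\|^2+12\eta_J.
\]
Sum over $0\leq j\leq J$ and then over $J$. Orthogonality of martingale differences yields
\[
\sum_{J\geq0}\E\Var(z\mid\mathcal A_J)
=\sum_{J\geq0}(J+1)\|\Delta_Jz\|^2
\leq X+12\sum_{J\geq0}(J+2)^{-2}\leq X+8.
\]
Lemma~\ref{lem:overhead} completes the proof.
\end{proof}

Write $f=\sum_S\widehat f(S)\chi_S$ for the Fourier--Walsh expansion. Let $f^\circ$ be $f$ with its coordinates permuted into decreasing order of influence. For an integer $r\geq0$, define
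\[
\Lambda_r(F)=2^r+\E\Inf(F)+4^{-r}B(F),
\qquad
B(F)=\E\sum_S\binom{|S|}{3}\widehat F(S)^2.
\]
These quantities are unchanged when $F$ is replaced by $F^\circ$.

\begin{lemma}[Induction over splits]\label{lem:induct}
For every $F$ and every $r\geq0$, we have $\Gamma(F^\circ)\leq C\Lambda_r(F)$.
\end{lemma}

\begin{proof}
We first record Friedgut's estimate. The Bonami inequality \citep[Chapter~9]{odonnell} states that $\sum_S3^{-|S|}\widehat h(S)^2\leq\|h\|_{4/3}^2$ for every real function $h$ on the cube. Suppose that $f=f^\circ$, let $k\geq1$, and put $R=100^k$ and $[R]=\{1,\ldots,R\}$. For $i>R$, we have $\Inf_i(f)\leq\Inf(f)/R$. Applying the inequality to each $D_if$, which is bounded by one, gives
\[
\sum_{|S|\leq k,\ S\not\subseteq[R]}\widehat f(S)^2
\leq3^k\sum_{i>R}\Inf_i(f)^{3/2}
\leq(3/10)^k\Inf(f)^{3/2}.
\]
The left side is at most one, so it is also bounded by the $2/3$ power of the right side. Since $\sum_S|S|\widehat f(S)^2\leq\Inf(f)$, we conclude that
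\begin{equation}\label{eq:junta}
\sum_{|S|\leq k,\ S\not\subseteq[R]}\widehat f(S)^2\leq2^{-k}\Inf(f),
\qquad
\sum_{S\not\subseteq[R]}\widehat f(S)^2\leq\frac{2\Inf(f)}{k}.
\end{equation}

We prove $\Gamma(F^\circ)\leq C_r\Lambda_r(F)$ by induction, with $C_r\geq1$, and then check that the constants stay bounded. For $r=0$ and $k\geq2$, take a $2^{-k}$-net of the unit ball in the span of the $\chi_S$ with $S\subseteq[100^k]$ and $|S|\leq k$. Clip its members to $[0,1]$. The span has dimension at most $2^{7k^2}$, so the volumetric bound gives a codebook of size $2^{8k^2}$. By \eqref{eq:junta},
\[
e_{8k^2}(F^\circ)\leq\frac{B(F)}{\binom{k+1}{3}}+2^{-k}\E\Inf(F)+4^{-k}.
\]
There are $O(k)$ indices between $8k^2$ and $8(k+1)^2$. Summing proves the case $r=0$.

For the induction step, assume $F=F^\circ$ and put $\Lambda=\Lambda_{r+1}(F)\geq2$. For any split of the coordinates, $\E\Inf(F_1)+\E\Inf(F_2)=\E\Inf(F)$. By Parseval's identity, $B(F_1)+B(F_2)$ is obtained from $B(F)$ by counting only those triples in $S$ that lie in one block. Its average over a uniformly random split is $B(F)/4$. We can therefore fix a split with $\Lambda_r(F_1)+\Lambda_r(F_2)\leq\Lambda$. The induction hypothesis gives
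\begin{equation}\label{eq:children}
\Gamma(F_1^\circ)+\Gamma(F_2^\circ)\leq C_r\Lambda.
\end{equation}

We must undo the sorting of $F_1$ and $F_2$. Fix $j$, and put $k=\lceil(j+2)^2\Lambda\rceil$ and $R=100^k$. Take an optimal codebook of size $2^j$ for $F_1^\circ$. Permute each codeword in every possible way, and average out the coordinates whose index in $F$ exceeds $R$. Each relevant coordinate either receives an index in $[R]$ or is averaged out. The new codebook thus has size at most
\[
2^j\{1+\log(R+1)\}\leq6k2^j\leq2^j(j+2+\Lambda)^5.
\]
Averaging is an orthogonal projection. By \eqref{eq:junta} applied to $F$, the error of this codebook for $F_1$ is at most $e_j(F_1^\circ)+2(j+2)^{-2}$. Lemma~\ref{lem:overhead} gives
\[
\Gamma(F_1)\leq\Gamma(F_1^\circ)+3+5\log_2\{\Gamma(F_1^\circ)+4+\Lambda\},
\]
and the same holds for $F_2$. Combine these bounds with \eqref{eq:children} and Lemma~\ref{lem:split}, and bound each logarithm by a multiple of a square root. Since $\Lambda\geq2^r$, we obtain
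\[
\Gamma(F)\leq C_r\Lambda+C\sqrt{C_r\Lambda}\leq C_r(1+C2^{-r/2})\Lambda.
\]
The product $\prod_r(1+C2^{-r/2})$ converges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Put $\nu=\varepsilon^2/(4K)$ and $\widetilde f=\sum_Se^{-\nu|S|}\widehat f(S)\chi_S$. This function is an average of translates of $f$. If $\Inf(f)\leq K$, then $\widetilde f$ takes values in $[0,1]$ and satisfies
\[
\Inf(\widetilde f)\leq K,\qquad
B(\widetilde f)\leq\nu^{-3},\qquad
\|f-\widetilde f\|^2\leq\nu K=\varepsilon^2/4.
\]
Let $\mathcal H$ be a maximal $\varepsilon/2$-separated set of these smoothed functions. It is finite and covers the original class to accuracy $\varepsilon$.

Take $F$ uniform on $\mathcal H$. Lemma~\ref{lem:induct}, with $1/\nu\leq2^r<2/\nu$, gives $\Gamma(F^\circ)\leq C/\nu$. Since the errors are nonincreasing, $e_j(F^\circ)\leq\varepsilon^2/64$ for some $j\leq CK/\varepsilon^4$. By Markov's inequality, at least half of the members of $\mathcal H$ are at distance less than $\varepsilon/4$ from a permutation of one of the corresponding codewords. There are at most $(em)^{2^j}$ permuted codewords, and each is this close to at most one member of $\mathcal H$. Therefore $|\mathcal H|\leq2(em)^{2^j}$, which is the required bound.
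\end{proof}

\end{document}
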